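# Every Repetition Counts: A Strict Hierarchy for V- and W-Operators on Ground Definite Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete V- and W-operators allow the parents of a resolvent to overlap, so a derived clausal form may repeat literals. We show that each additional repetition can increase their power to compress a theory. For every fixed k≥1 there are theories of n ground definite clauses which these operators reduce to O(n) literals when k+1 occurrences of a literal are allowed. When only k are allowed, every ground definite theory which derives the given clauses, and has no new consequences in their language, needs Ω(n²/log² n) literals. This gap is within a factor O(log n) of the largest possible. The proof also classifies the entrywise operations on a fixed number of Boolean matrices which preserve small nonnegative rank: they are the polynomials with nonnegative coefficients. The examples are obtained probabilistically.

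## 1 Introduction

Inverse resolution replaces given clauses by clauses from which they can be derived. Muggleton and Buntine [2] used the V- and W-operators in this way to invent predicates and to shorten theories. Their operators assume *separability*: the two parents contribute no common literal to the resolvent.

The article [1] drops this assumption in order to obtain complete operators. It distinguishes clauses, which are sets, from clausal forms, in which a literal may be repeated. For example, the clauses

h ← x,y  x ← a,b  y ← b,c

give the clausal form h ← a,b,b,c. This represents the clause h ← a,b,c, with two occurrences of b.

Repetitions make the search much larger, so we want to know what they gain. One might hope that two or three occurrences of a literal give nearly all the compression that is possible. We prove that no fixed number does.

**The hierarchy (Theorem 6.2.1).** Fix k≥1. There are theories of n ground definite clauses which V- and W-operators compress to O(n) literals with k+1 occurrences. With k occurrences, every ground definite theory without new consequences in the original language needs Ω(n²/log² n) literals. It may use recursion, any number of invented atoms, and several clauses for each atom.

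**The classification (Theorem 3.2.2).** Suppose we want to combine a fixed number of Boolean matrices entry by entry, exactly or within prescribed finite bounds, using only addition and nonnegative weights. If a polynomial with nonnegative coefficients satisfies the bounds, the nonnegative rank grows at most polynomially. Otherwise there are n×n matrices with networks of linear size and nonnegative rank O(n^δ), for any fixed δ>0, whose combination needs Ω(n²/log² n) wires and nonnegative rank Ω(n/log n).

The closest earlier work is in circuit complexity. Find et al. [3] constructed matrices with OR-circuits of size O(n) which need SUM-circuits of size Ω(n^{3/2}/log² n), and conjectured that the ratio can be n^{1−o(1)}. This compares unlimited repetition with none. We obtain the conjectured ratio between every two consecutive levels.

Our way of counting repetitions corresponds to the read-k circuits of Jukna [4]. He separated k=1 from k=2 exponentially, for functions with exponentially many prime implicants. Göös, Kiefer and Yuan [5] separated ambiguity 1 from ambiguity 2 superpolynomially for rectangle covers and automata. We obtain a superpolynomial separation there for every k, though for k=1 their bound on the number of states is stronger.

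Chapter 2 defines the operators, and chapter 3 translates them into networks. In chapter 4 we construct a finite Boolean function, from which chapter 5 builds the hard matrices. Chapter 6 proves the two theorems. Chapter 7 gives consequences for circuits, covers and automata.

## 2 V- and W-operators with repeated literals

### 2.1 Preliminaries

All clauses are ground and definite. We write them as q ← q₁,…,q_s, where the body is a set. A *theory* is a finite set of clauses. Its *size* is the sum of the numbers of literals in its clauses. We write [n]={1,…,n}.

For a Boolean n×n matrix A, let T(A) be the theory in the language h₁,…,h_n,b₁,…,b_n with the clauses

h_i ← {b_j : A(i,j)=1},  i∈[n].

**2.1.1 Definition.** A *proof tree* of a theory H is a finite tree labelled by atoms. Each node is either an *open leaf*, or its label is the head of a clause of H and it has one child for each body atom of that clause.

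Resolving along the tree without deleting repeated literals gives a clausal form. Its head is the label of the root, and its body is the list of open leaves.

**2.1.2 Definition.** H *k-explains* T(A) if for every i there is a proof tree with root h_i whose open leaves are the atoms b_j with A(i,j)=1, each occurring at least once and at most k times. H is *sound* for T(A) if every clause in the language of T(A) which follows from H also follows from T(A).

### 2.2 V- and W-steps

A *V-step* replaces a clause R by a clause C₂, where R is a resolvent of C₂ and another clause C₁ of the theory. A *W-step* replaces two clauses R₁,R₂ by C₁,C₂,C₃. Here R₁ is a resolvent of C₁ and C₂, and R₂ is a resolvent of C₂ and C₃, on the same literal of C₂.

These are the operators of [1] for ground clauses. A theory obtained from T(A) by separable steps 1-explains T(A).

## 3 Networks

### 3.1 Networks and theories

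A *network* is an acyclic directed graph with nonnegative real weights on its edges, which are called *wires*. It has n inputs without incoming wires and n further nodes, the outputs, without outgoing wires. The remaining nodes are *inner*.

Input j computes the j-th unit vector of ℝⁿ. Every other node computes the weighted sum of the vectors of its predecessors. The network *computes* the matrix B whose i-th row B_i is the vector at output i. It is *plain* if all weights are 1. In that case B(i,j) is the number of paths from input j to output i. Inequalities between matrices are entrywise.

**3.1.1 Proposition.** Let a plain network with s wires compute B, where A≤B≤kA and A is Boolean. Then V- and W-steps transform T(A) into a sound theory of size at most n+2s which k-explains T(A).

**Proof.** Repeatedly delete inner nodes which have no incoming or no outgoing wire. Also contract any inner node with only one outgoing wire into its successor, merging parallel wires. These operations preserve reachability from inputs to outputs, and increase neither the number of wires nor the numbers of paths.

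Name the inputs b_j, the outputs h_i, and the inner nodes by new atoms. Give each node other than an input one clause, whose body is its set of predecessors. This theory H has size at most n+2s and k-explains T(A). A model of T(A) extends to a model of H: make a new atom true exactly when all inputs which reach it are true. So H is sound.

Take a new atom x. It occurs in at least two bodies. Resolve all these clauses with the clause for x, and delete that clause. From the resulting theory we recover H by one W-step, which introduces x in two clauses, and V-steps for the others. The resulting theory is still acyclic, with one clause per head, and each remaining new atom still occurs in at least two bodies. Eliminating all new atoms in this way ends at T(A). ∎

**3.1.2 Remark.** By Lupanov's theorem (see [6]), every Boolean n×n matrix is computed by a plain network of depth two with O(n²/log n) wires. So every T(A) has a sound 1-explanation of size O(n²/log n). Every explanation has size at least n. Repetitions can therefore save at most a factor O(n/log n).

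**3.1.3 Definition.** A Boolean matrix is *(c,m)-simple* if it is the sum of at most c Boolean matrices, each with at most m distinct rows and at most m distinct columns.

Such a matrix has a plain network with at most c(2n+m²) wires. For each summand, use one inner node for each class of equal columns and one for each class of equal rows. Join inputs and outputs to their classes, and join a column class to a row class when their common entry is 1.

A *decomposition* of B is an expression B=Σ_t u_t v_tᵀ with nonnegative vectors. Its *length* is the number of summands. Its *weight* is the total number of nonzero entries in the vectors. The least length is the *nonnegative rank*. The ones of a (c,m)-simple matrix can be partitioned into at most cm rectangles, so its nonnegative rank is at most cm.

### 3.2 Combining matrices

**3.2.1 Definition.** A *specification* is a pair of functions f≤g from {0,1}^ℓ to [0,∞). A matrix B *meets* it on Boolean matrices A₁,…,A_ℓ if, for all i and j,

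f(x) ≤ B(i,j) ≤ g(x), where x=(A₁(i,j),…,A_ℓ(i,j)).

The specification is *positive* if f≤p≤g for some multilinear polynomial p with nonnegative coefficients.

**Example.** Let ℓ=k+1, f=OR and g=κ·OR, where 1≤κ<k+1. A polynomial p between f and g has constant term 0, and all its linear coefficients are at least 1. If its other coefficients are nonnegative, then p(1,…,1)≥k+1>κ. So this specification is not positive.

**3.2.2 Theorem.** Fix a specification.

(a) Suppose it is positive. Then any Boolean A₁,…,A_ℓ of nonnegative rank at most r have a matrix B meeting it, of nonnegative rank at most (r+1)^ℓ. If they are (c,m)-simple, B has a network with at most (c+1)^ℓ(2n+m^{2ℓ}) wires.

(b) Suppose it is not positive, and fix δ>0. Then there is a constant c such that, for all large n, there are (c,n^δ)-simple n×n matrices A₁,…,A_ℓ with the following property. For every B meeting the specification on them, every network for B has Ω(n²/log² n) wires. Every decomposition of B has weight Ω(n²/log n) and length Ω(n/log n).

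The constants in (b) depend only on the specification and δ.

**Proof of (a).** Apply p entrywise and multiply out. An entrywise product of nonnegative matrices of rank one has rank at most one. An entrywise product of at most ℓ of the summands in 3.1.3 has at most m^ℓ distinct rows and columns. The two expansions have at most (r+1)^ℓ and (c+1)^ℓ terms respectively. ∎

Part (b) is proved in 6.1.

## 4 Disjoint subcubes and their complement

A *cube* is a finite product of finite nonempty sets. A *subcube of width w* is obtained by fixing w coordinates. We need a disjoint union of narrow subcubes whose complement cannot be detected, even weakly, by much wider subcubes. We first construct two families which exclude each other.

### 4.1 Twin rows

**4.1.1 Lemma.** Let Λ≥1 and 0<ε<1. There are an integer r≥1, a cube, two families 𝒬₀,𝒬₁ of subcubes of width 2r, and probability distributions ν,ν₀,ν₁ on the cube, such that:

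1) Every member of 𝒬₀ is disjoint from every member of 𝒬₁.

2) For a=0,1, the distribution ν_a is supported on the union of 𝒬_a.

3) For a=0,1 and every subcube Q of width at most Λr, we have ν_a(Q)≥(1−ε)ν(Q).

**Proof.** Choose an integer d≥8Λ/ε, a prime q≥2^{d+3}/ε, and then a large integer s. Put r=qs. Assign to each i∈[r] a *type* τ(i)∈𝔽_q, with s indices of each type. The cube consists of the r×r matrices Z over 𝔽_q. Let U be the uniform distribution on it. Define

Z′(j,i) = Z(i,j) − τ(i)τ(j).

The bijection Z↦Z′ preserves U and maps subcubes to subcubes of the same width.

Call two equal rows of different types *twins*. Let 𝒬₀ consist of the subcubes which fix two rows of Z, of different types, to the same vector. Define 𝒬₁ in the same way for Z′.

Suppose i,i′ are twins in Z and j,j′ are twins in Z′. Then

τ(i)(τ(j)−τ(j′)) = Z(i,j)−Z(i,j′) = Z(i′,j)−Z(i′,j′) = τ(i′)(τ(j)−τ(j′)).

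This is impossible, since τ(i)≠τ(i′) and τ(j)≠τ(j′). Thus 1) holds.

To sample ν₀, choose a uniform ordered pair of rows of different types, and then choose Z uniformly subject to their being equal. Define ν₁ in the same way through Z′. This gives 2).

Call a matrix *balanced* if, for every type and every set J of at most d columns, each pattern in 𝔽_q^J occurs in at most 2s·q^{−|J|} rows of that type. The number of conditions is polynomial in s. By the Chernoff bound, each fails under U with probability at most exp(−s·q^{−d}/3). Take s so large that Z and Z′ are both balanced with probability at least 1−ε/2. Let ν be U conditioned on this event. Then U(Q)≥(1−ε/2)ν(Q) for all Q.

By symmetry it suffices to prove 3) for a=0. We may assume ν(Q)>0, so Q contains a balanced matrix Z. Let D_i be the set of positions which Q fixes in row i. For v∈𝔽_q^r, put γ_i(v)=q^{|D_i|} if v agrees with row i of Z on D_i, and γ_i(v)=0 otherwise. For uniform v we have Eγ_i=1.

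Put G(i,i′)=E(γ_iγ_{i′}). This equals q^{|D_i∩D_{i′}|} if rows i and i′ of Z agree on D_i∩D_{i′}, and equals 0 otherwise. Making these two rows equal multiplies the probability of Q by G(i,i′). Hence ν₀(Q)/U(Q) is the average of G over pairs of different types.

Let L={i : |D_i|≤d}. Since Q has width at most Λr, we have |L|≥(1−ε/8)r. By the Cauchy–Schwarz inequality,

Σ_{i,i′∈L} G(i,i′) = E[(Σ_{i∈L} γ_i)²] ≥ |L|² ≥ (1−ε/4)r².

We must remove the pairs of equal type. Fix i∈L and group the rows i′ of its type according to J=D_i∩D_{i′}. Since Z is balanced,

Σ_{i′: τ(i′)=τ(i)} G(i,i′) ≤ Σ_{J⊆D_i} q^{|J|}·2s·q^{−|J|} ≤ 2^{d+1}s ≤ εr/4.

So the pairs of different types contribute at least (1−ε/2)r². There are fewer than r² such pairs. Therefore

ν₀(Q) ≥ (1−ε/2)U(Q) ≥ (1−ε)ν(Q). ∎

### 4.2 Making all subcubes disjoint

Members of the same family may still overlap. We remove this overlap by the cheat sheet construction of Aaronson, Ben-David and Kothari [7], which was used to obtain disjoint subcubes in [8]. We spread each cell over r coordinates, so that reading it is expensive.

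**4.2.1 Lemma.** Let λ≥1 and θ>1. There are a cube Ω, an integer w≥1, a function F:Ω→{0,1}, and distributions μ₀ on F⁻¹(0) and μ₁ on F⁻¹(1), such that:

1) F⁻¹(1) is a disjoint union of subcubes of width w.

2) μ₀(Q)≤θμ₁(Q) for every subcube Q of width at most λw.

**Proof.** Choose t so large that Λ=λ(2t+1) satisfies 1−Λ2^{−t}≥θ^{−1/2}. Choose 0<ε<1 with (1−ε)^t≥θ^{−1/2}. Apply 4.1.1 and put w=(2t+1)r.

A point of Ω consists of t matrices Z₁,…,Z_t and one *register* for each address β∈{0,1}^t. A register has r coordinates in a cyclic group, and its *content* is their sum. The group for β is chosen so that its nonzero elements correspond bijectively to the tuples (Q₁,…,Q_t) with Q_a∈𝒬_{β_a}. Put F=1 if the content of some register names a tuple with Z_a∈Q_a for all a.

Fix an address and all coordinates of its register, with nonzero content, and require Z_a∈Q_a for the named tuple. This defines a subcube of width w. These subcubes cover F⁻¹(1). Two of them with the same address disagree in its register. Two with different addresses are disjoint by part 1) of 4.1.1. This proves 1).

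Under μ₀, the Z_a have distribution ν, every register is uniform subject to content 0, and all these choices are independent. Under μ₁, choose β uniformly and then choose the Z_a independently from ν_{β_a}. Select a tuple for β which contains (Z₁,…,Z_t). Fill register β uniformly subject to naming this tuple, and fill the other registers as under μ₀. The supports are as required.

Let Q have width at most λw=Λr. It fixes all coordinates of at most Λ registers. Let β be any other address. The coordinates which Q fixes in register β are uniform and independent, whatever its content. So by part 3) of 4.1.1,

μ₁(Q | β) ≥ (1−ε)^t μ₀(Q).

Averaging over β gives μ₁(Q)≥(1−Λ2^{−t})(1−ε)^t μ₀(Q)≥μ₀(Q)/θ. ∎

## 5 Test matrices

We now pass from subcubes to submatrices. The principle that large submatrices behave like mixtures of subcubes is familiar from lifting theorems [9]. We need it for submatrices of only logarithmic side. For this we use local randomness, in the spirit of the k-uniform matrices of [3]. Write ⟨Φ,B⟩=Σ_{i,j}Φ(i,j)B(i,j).

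### 5.1 Construction

**5.1.1 Proposition.** Fix a specification which is not positive, and δ>0. There are constants c and η>0 such that for all large n there are (c,n^δ)-simple matrices A₁,…,A_ℓ, an integer K with 2≤K=O(log n), and a real n×n matrix Φ with entries at most 1, satisfying:

1) The entries of every K×K submatrix of Φ have sum at most 0.

2) ⟨Φ,B⟩≥ηn² for every B meeting the specification on A₁,…,A_ℓ.

**Proof.** After scaling we may assume g≤1.

*Step 1: a test on a finite cube.* The multilinear polynomials with nonnegative coefficients form a closed convex cone of functions on {0,1}^ℓ. It is disjoint from the compact box of functions between f and g. A separating hyperplane gives y:{0,1}^ℓ→ℝ such that Σ_x y(x)p(x)≤0 for all p in the cone, and

Σ_x min(y(x)f(x), y(x)g(x)) > 0.

Let |x| be the number of ones in x. Choose θ>1 so close to 1 that

Σ_x θ^{|x|} min(y(x)f(x), y(x)g(x)) > 0.  (1)

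Apply 4.2.1 with this θ and an even integer λ>4/δ. For z=(z₁,…,z_ℓ)∈Ω^ℓ put x(z)=(F(z₁),…,F(z_ℓ)). Let μ_x be the product of the distributions μ_{x_a}, and define

φ(z) = Σ_x y(x) θ^{|x|} μ_x(z).

Let Q=Q₁×…×Q_ℓ be a subcube of width at most λw. Then

θ^{|x|} μ_x(Q) = ∏_a [ μ₀(Q_a) + x_a(θμ₁(Q_a)−μ₀(Q_a)) ].

By 4.2.1 this is a polynomial in x with nonnegative coefficients. Therefore

Σ_{z∈Q} φ(z) ≤ 0 for every subcube Q of width at most λw.  (2)

Scale y so that |φ|≤1. Put ψ(z)=min(φ(z)f(x(z)), φ(z)g(x(z))), so that ψ≤1. The distribution μ_x is supported on the points with x(z)=x. Hence Σ_z ψ(z) is the sum in (1). Let 3η>0 be the uniform average of ψ.

*Step 2: labels.* Let N be the number of coordinates of Ω^ℓ. Put

e=λw/2, m=⌈n^{2/e}⌉, K=⌈6η⁻² ln n⌉.

For large n we have K<m and m^w≤2^w n^{4/λ}≤n^δ. We claim there are maps ρ₁,…,ρ_N:[n]→[m] with the following property.

(∗) Every nonempty I⊆[n] with |I|≤K has an element i such that ρ_t(i)∈ρ_t(I−{i}) for at most e values of t.

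Choose all labels ρ_t(i) independently and uniformly. If a set I of size s violates (∗), at least (e+1)s pairs (i,t) share their label within I. At least half of these repeat the label ρ_t(i′) of a smaller i′∈I. Given the labels of all preceding pairs, each such repetition has probability at most K/m. There are at most 2^{Ns} sets of pairs. So (∗) fails with probability at most

Σ_{s≥1} ( n·2^N·(K/m)^{(e+1)/2} )^s.

This tends to 0, since m^{(e+1)/2}≥n^{1+1/e}. Fix maps satisfying (∗).

*Step 3: the matrices.* For each coordinate t choose an m×m table M_t with entries in the alphabet of that coordinate. All entries of all tables are independent and uniform. Define

z(i,j) = ( M_t(ρ_t(i),ρ_t(j)) )_{t∈[N]} ∈ Ω^ℓ,

and let A_a(i,j) be the a-th bit of x(z(i,j)).

By 4.2.1, A_a is a sum of a constant number c of Boolean matrices, one for each subcube of the partition of F⁻¹(1). Each summand depends on only w labels of i and w labels of j. So A_a is (c,n^δ)-simple for every choice of tables.

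Put Φ(i,j)=φ(z(i,j))−η.

*Step 4: the two conditions.* Fix sets I,J of size K. Order I by putting last an element given by (∗), and repeating on the rest. Then each element shares its label with an earlier element in at most e coordinates. Order J in the same way. Reveal the points z(i,j), for (i,j)∈I×J, in lexicographic order.

If the entry of M_t used at (i,j) has been used before, then ρ_t(i) is the label of an earlier row or ρ_t(j) is the label of an earlier column. This happens for at most 2e=λw coordinates. Given the past, z(i,j) is therefore uniform on a subcube of width at most λw. By (2), the conditional mean of φ(z(i,j)) is at most 0.

By the Azuma–Hoeffding inequality, the sum of these K² values exceeds ηK² with probability at most exp(−η²K²/2)≤n^{−3K}. There are at most n^{2K} choices of I,J. So 1) fails with probability at most n^{−K}.

Each z(i,j) is uniform. Hence the average of ψ(z(i,j)) over all n² positions has expectation 3η. This average is at most 1, so it is at least 2η with probability at least η. For large n we can choose tables for which this holds together with 1). If B meets the specification, then 0≤B≤1 and

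⟨Φ,B⟩ ≥ Σ_{i,j} ψ(z(i,j)) − ηn² ≥ ηn². ∎

### 5.2 Using a test matrix

Keep the objects of 5.1.1, and write Φ_i for row i of Φ.

**5.2.1 Lemma.** For every nonnegative v∈ℝⁿ there are a vector v° with 0≤v°≤v and fewer than K nonzero entries, and a set X(v) of fewer than K rows, such that

Φ_i·v ≤ Φ_i·v° for all i∉X(v).

If v has fewer than K nonzero entries, then X(v) is empty.

**Proof.** While the vector has at least K positive entries, choose K of them and subtract their minimum from each. The support shrinks at every step. Let v° be what remains, and let X(v)={i : Φ_i·(v−v°)>0}.

The vector v−v° is a nonnegative combination of indicator vectors of sets of size K. By part 1) of 5.1.1, the sum of Φ_i·(v−v°) over any K rows is at most 0. So |X(v)|<K. ∎

**5.2.2 Lemma.** Let B meet the specification on A₁,…,A_ℓ. If 0≤B°≤B and ⟨Φ,B⟩≤⟨Φ,B°⟩, then B° has Ω(n²) nonzero entries.

**Proof.** We have ⟨Φ,B°⟩≥ηn², and each nonzero entry contributes at most max g. ∎

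## 6 The lower bounds

The counting in this chapter adapts the argument of Nechiporuk, Mehlhorn and Pippenger for matrices without large all-one submatrices (see [6]). Our matrices may have very large all-one submatrices, but Φ gives them no positive weight.

### 6.1 Proof of Theorem 3.2.2(b)

Take the matrices of 5.1.1. Let a network with s wires compute a matrix B which meets the specification, and let v_q be the vector at node q.

For each i, start with the vector B_i at output i. Whenever the current expression contains a term v_q with i∈X(v_q), replace it by the weighted sum for the predecessors of q. Inputs are never replaced, since K≥2. The network is acyclic, so this ends with

B_i = Σ_q α_{iq} v_q,

where α_{iq}≥0, and i∉X(v_q) whenever α_{iq}>0.

If α_{iq}>0, then q is output i or has a wire to a node q′ with i∈X(v_{q′}). So there are at most n+Ks such pairs (i,q).

Put B°_i=Σ_q α_{iq}v_q°. By 5.2.1, B° satisfies the conditions of 5.2.2. It has at most K(n+Ks) nonzero entries. Thus K(n+Ks)=Ω(n²), and s=Ω(n²/log² n).

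Now let B=Σ_t u_t v_tᵀ have weight s. In row i, replace v_t by v_t° for every t with i∉X(v_t). The resulting B° again satisfies the conditions of 5.2.2. Summand t contributes at most K|supp u_t|+K|supp v_t| nonzero entries. So Ks=Ω(n²). Each summand has weight at most 2n, which gives the bound on the length. ∎

### 6.2 The hierarchy for V- and W-operators

**6.2.1 Theorem.** Fix k≥1. For all large n there is a Boolean n×n matrix A such that:

1) V- and W-steps transform T(A) into a sound theory of size O(n) which (k+1)-explains T(A).

2) Every sound ground definite theory which k-explains T(A) has size Ω(n²/log² n).

The constants depend only on k.

**Proof.** Apply 5.1.1 with δ=1/2, ℓ=k+1, f=OR and g=k·OR. This specification is not positive, by the example in 3.2. Let A=A₁∨…∨A_{k+1}.

The sum A₁+…+A_{k+1} lies between A and (k+1)A. By 3.1.3 it has a plain network with O(n) wires. So 1) follows from 3.1.1.

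For 2), let H have size s. An atom may have several clauses, and different proof trees may use different ones, so H need not be a network. We therefore use the atoms b_j which are indispensable for an atom q:

S(q) = { j : q does not follow from H ∪ {b_{j′} : j′≠j} }.

These sets have three properties.

(i) If A(i,j)=1, then j∈S(h_i). Indeed, the interpretation in which only h_i and b_j are false is a model of T(A), and H is sound.

(ii) If q ← q₁,…,q_t belongs to H, then S(q)⊆S(q₁)∪…∪S(q_t).

(iii) S(b_j)⊆{j}.

Let v_q be the indicator vector of S(q). For each i take a proof tree as in 2.1.2. Descend from its root. At a node with label q, continue to all children if i∈X(v_q), and stop otherwise. By (iii) we stop at any open leaf we reach. Let B_i be the sum of the vectors v_q over the nodes at which we stop.

By (i) and (ii), B≥A. By (ii) and (iii), if a node has label q and j∈S(q), then its subtree has an open leaf b_j. The subtrees at the stopping nodes are disjoint. So B(i,j) is at most the number of open leaves b_j in the tree, and B≤kA. Thus B meets the specification.

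Replace v_q by v_q° at every stopping node. The resulting matrix B° satisfies the conditions of 5.2.2.

If the descent for row i stops at a label q, then q=h_i, or q occurs in the body of a clause whose head q′ has i∈X(v_{q′}). There are at most n+Ks such pairs (i,q). So B° has at most K(n+Ks) nonzero entries, and s=Ω(n²/log² n). ∎

## 7 Circuits, covers and automata

**7.1 Corollary.** Fix k≥1, a real κ with 1≤κ<k+1, and 0<δ≤1/2. For all large n there is a Boolean n×n matrix A such that:

1) A plain network with O(n) wires computes a matrix between A and (k+1)A. Also, O(n^δ) all-one rectangles cover the ones of A, each entry at most k+1 times.

2) For every B with A≤B≤κA, networks need Ω(n²/log² n) wires, and decompositions need weight Ω(n²/log n).

**Proof.** Apply 3.2.2(b) to the example in 3.2, and let A be the disjunction of the resulting matrices. ∎

In particular, every cover of A by all-one rectangles with overlap at most k has weight Ω(n²/log n). By Lupanov's theorem, no n×n Boolean matrix needs a weight of larger order.

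Let SUM(A) be the least number of wires in a plain network computing A.

**7.2 Corollary.** Let f be a fixed Boolean function which is neither a constant nor a conjunction of variables. There are n×n Boolean matrices A₁,…,A_ℓ with SUM(A_a)=O(n) for each a, and

SUM(f(A₁,…,A_ℓ)) = Ω(n²/log² n).

**Proof.** The multilinear polynomial of f has integer coefficients whose sum is f(1,…,1)≤1. If they were all nonnegative, f would be zero or a single monomial. So 3.2.2(b) applies with g=f and δ=1/2. ∎

The case f=x₁∨x₂ implies the conjecture of [3] on SUM- and OR-circuits. The case f=1−x₁ concerns Problem 7.20 of [6], for which [10] gives the ratio n^{1/4−o(1)}. The criterion of nonnegative coefficients resembles the one known for relativizing closure properties of #P [11].

A nondeterministic finite automaton is *k-ambiguous* if every word has at most k accepting runs. We allow several initial states and no empty moves.

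**7.3 Corollary.** Fix k≥1. There is no polynomial bound on the number of states needed to convert a (k+1)-ambiguous automaton into an equivalent k-ambiguous one, even for finite binary languages.

**Proof.** Use the construction in 5.1.1 with ℓ=k+1, f=OR, g=k·OR and any δ>0. Consider the binary words which encode N row labels followed by N column labels, using ⌈log₂ m⌉ bits for each. The tables M_t assign a point z∈Ω^ℓ to such a word. Accept the word if x(z)≠0.

For each of the k+1 copies of Ω and each subcube in the partition of F⁻¹(1), build a deterministic automaton which tests membership in that subcube. It checks that the labels lie in [m], and stores its position and the 2w relevant labels. This takes O(n^{2δ} log n) states. The disjoint union of these constantly many automata accepts the language. It is (k+1)-ambiguous, because the subcubes belonging to one copy are disjoint.

Now take any k-ambiguous automaton for this language. Let B(i,j) count its accepting runs on the labels of i followed by the labels of j. Then B meets the specification. Grouping the runs by their middle state gives a decomposition of B with one summand per state. By 6.1 there are Ω(n/log n) states. Since δ is arbitrary, no polynomial bound holds. ∎

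## 8 Conclusion and future work

The repeated literals which [1] admits for the sake of completeness also matter for compression. For sound ground definite theories, raising any fixed bound on repetitions by one can reduce the size from nearly quadratic to linear. Recursion and further invented atoms do not make up for the missing occurrence.

Three questions remain. The largest ratio between consecutive levels lies between Ω(n/log² n) and O(n/log n), and we have not determined its exact order. Our tables are random and our constants grow very fast with k, so smaller explicit examples would be useful. Finally, we prove no lower bound on the size of theories with variables, where one clause can stand for many ground instances.
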